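\documentclass[a4paper,10pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{cor}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{defi}{Definition}

\newcommand{\inlinesection}[1]{\medskip\textbf{#1.}}
\def\R{\mathbb{R}}
\def\E{\mathbb{E}}
\def\PP{\mathbb{P}}
\def\NN{\mathcal{N}}
\def\WW{\mathcal{W}}
\def\A{\mathbf{A}}
\def\B{\mathbf{B}}
\def\C{\mathbf{C}}
\def\HH{\mathbf{H}}
\def\I{\mathbf{I}}
\def\K{\mathbf{K}}
\def\S{\mathbf{S}}
\def\V{\mathbf{V}}
\def\W{\mathbf{W}}
\def\X{\mathbf{X}}
\def\GG{\mathbf{\Gamma}}
\def\DD{\mathbf{\Delta}}
\def\OO{\mathbf{\Omega}}
\def\PS{\mathbf{\Psi}}
\def\one{\mathbf{1}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Reg}{Reg}
\DeclareMathOperator{\KL}{KL}
\DeclareMathOperator{\logit}{logit}
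\newcommand{\av}[1]{\langle #1\rangle}

\begin{document}

\title{Efficiency of Two-Stage Regularization under Arbitrary Priors with Application to Time Series}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\section*{Abstract}

Two-stage regularization (2REG) combines a prior with the estimated sampling distribution of a pseudo-likelihood estimator. Buchweitz, Ahal, Papish and Adini proved it consistent in fixed dimension, for a fixed prior with a positive, continuous and bounded density. We show that the posterior-mean form of 2REG preserves root-$n$ consistency uniformly over all priors, and we determine when it is also efficient. If the covariance of a normal estimator in dimension $p$ is estimated with $m\ge10p$ degrees of freedom, the worst-case excess Bayes risk per coordinate of 2REG is of order $\min\{1,p^{3/2}/m\}$, and no estimator achieves a smaller order. We apply the result to least squares on time series.

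\section{Introduction}

An estimator obtained from a misspecified likelihood often has a simple sampling distribution, even when the data do not. Buchweitz et al.\ \cite{source} proposed to regularize such an estimator $\hat\beta\in\R^p$ by treating this distribution as the likelihood. Let $\pi$ be a prior, let $\phi_\GG$ be the density of $\NN(0,\GG)$, and write
\begin{align}\label{eq_def}
\pi_\GG(db\,|\,y)\ \propto\ \phi_\GG(y-b)\,\pi(db)\quad;\quad M_\GG(y)\ =\ \int b\ \pi_\GG(db\,|\,y).
\end{align}
Their normal 2REG estimator is the mode of $\pi_{\hat\C}(\cdot|\hat\beta)$, where $\hat\C$ estimates the covariance $\C$ of $\hat\beta$. We study the mean $M_{\hat\C}(\hat\beta)$. The two coincide for ridge regularization, which is the case applied in \cite{source}. For general priors the change is necessary, since the mode admits no guarantee that is uniform in the prior.

The general guarantee for normal 2REG in \cite[Proposition 12]{source} is consistency. It holds when $\hat\beta$ is consistent, the covariance tends to zero, and the prior is fixed and has a positive, continuous and bounded density. Under these conditions the data eventually overwhelm the prior. The result therefore does not say whether 2REG recovers the benefit of regularization, or how good $\hat\C$ must be for it to do so.

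We answer both questions in every dimension, with no assumption on the prior. We first bound the error of 2REG by that of $\hat\beta$, whatever their distribution. We then take $\hat\beta$ to be normal and study the \textit{regret}, which is the excess risk over the Bayes rule that knows $\C$, divided by the risk of $\hat\beta$. Our main result, theorem \ref{thm_main}, is that with $m$ degrees of freedom for estimating $\C$,
\begin{align*}
\sup_\pi\ \inf_{\text{estimators}}\ \sup_\C\ \text{regret}\ \ \asymp\ \ \min\Big\{1,\ \frac{p^{3/2}}{m}\Big\},
\end{align*}
and that 2REG with the sample covariance attains this order once $m\ge10p$. For other covariance estimates, independent of $\hat\beta$ and within a factor two of $\C$, a relative Frobenius error of $o(p^{1/4})$ suffices for the regret to vanish. The exponent $1/4$ is the best possible.

The closest earlier work is that of M\"uller \cite{muller}, who showed in fixed dimension that a normal posterior with sandwich covariance improves on the asymptotic risk of a misspecified posterior (see also \cite{hoff}). Montiel Olea et al.\ \cite{olea} tune standard ridge under autocorrelation, also in fixed dimension. Fozunbal \cite{fozunbal} bounds the regret caused by a misspecified gain in a Gaussian channel. For a bounded loss and an arbitrary prior, Frey, Manton and Zhu \cite[Theorem 1]{frey} bound the regret by the square root of the mean relative entropy between the true and the assumed posterior. Controlling that entropy by the one between $\NN(0,\C)$ and $\NN(0,\hat\C)$ requires a vanishing Frobenius error, that is, $m\gg p^2$. The same quadratic scale appears in synthetic likelihood \cite{priddle}. Our bounds vanish also for $p^{3/2}\ll m\ll p^2$, where these two normal distributions are asymptotically singular. Our lower bound borrows the random constellations of coding theory \cite{poltyrev,ingber,anantharam}. Phase transitions of mismatched estimation under random codebooks were studied by Huleihel and Merhav \cite{huleihel}.

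Section \ref{sec_ts} presents the time series problem and the normal model to which it leads. Section \ref{sec_2reg} gives the properties of 2REG for a given covariance, and section \ref{sec_cov} determines the cost of estimating it. The longer proofs are in the appendices.

\section{Time Series Problem}\label{sec_ts}

Let $y_i=x_i^T\beta+\varepsilon_i$ for $i=1,..,n$, under contemporaneous exogeneity $\E[\varepsilon_i|x_i]=0$. The noise may be autocorrelated and heteroscedastic. We make the usual assumption that, for positive definite $\HH$ and $\OO$,
\begin{align}\label{eq_clt}
\frac1n\sum_{i\le nt}x_ix_i^T\ \longrightarrow\ t\HH\quad;\quad\frac1{\sqrt n}\sum_{i\le nt}x_i\varepsilon_i\ \longrightarrow\ \OO^{1/2}B_t
\end{align}
in the sense of finite-dimensional distributions on $0\le t\le1$, where $B_t$ is a standard Brownian motion. The ordinary least squares (OLS) estimator is then asymptotically normal with covariance $\C_n=\HH^{-1}\OO\HH^{-1}/n$.

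To estimate $\C_n$, cut the sample into $m+1$ consecutive folds of equal length. Let $\hat\beta^0,..,\hat\beta^m$ be the OLS fits on the separate folds, let $\bar\beta$ be their average, and put
\begin{align}\label{eq_fold}
\hat\C\ =\ \frac1{m(m+1)}\sum_{\omega=0}^m(\hat\beta^\omega-\bar\beta)(\hat\beta^\omega-\bar\beta)^T.
\end{align}
By (\ref{eq_clt}), the fold estimates are asymptotically independent $\NN(\beta,(m+1)\C_n)$ vectors, and OLS on the whole sample equals $\bar\beta+o_P(n^{-1/2})$. This reduction is standard, see e.g.\ \cite{ibragimov}. An orthogonal transformation of the folds separates their average from $m$ contrasts, and gives the following limiting model.

\begin{defi}\label{def_fold}
In the \textit{fold model}, $\beta\sim\pi$ and we observe $\hat\beta=\beta+\xi$ and $g=(g_1,..,g_m)$. The vectors $\xi,g_1,..,g_m$ are $\NN(0,\C)$, independent of each other and of $\beta$. The matrix $\C$ is positive definite and unknown, and $\hat\C=m^{-1}\sum_ig_ig_i^T$.
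\end{defi}

A fold must be longer than the memory of the series, so $m$ is scarce even when $n$ is large.

We write $|x|$ for the Euclidean norm, $|x|_\C^2=x^T\C^{-1}x$, and $\|\cdot\|$, $\|\cdot\|_F$ for the operator and Frobenius norms. The letter $c$ denotes a positive absolute constant which may change between occurrences, and $a\lesssim b$ means $a\le cb$. The Bayes rule that knows $\C$ is $M_\C(\hat\beta)$, with risk $r^*(\pi,\C)=p^{-1}\E|M_\C(\hat\beta)-\beta|_\C^2\le1$.

\begin{defi}
The \textit{regret} of an estimator $\delta=\delta(\hat\beta,g)$ is
$$
\Reg(\delta)\ =\ \frac1p\E|\delta-\beta|_\C^2-r^*(\pi,\C)\ =\ \frac1p\E|\delta-M_\C(\hat\beta)|_\C^2.
$$
\end{defi}

No moments of $\pi$ are needed here, because $M_\C(\hat\beta)=\hat\beta-\E[\xi|\hat\beta]$.

Penalizing the original score does not in general give small regret. Let $\pi=\NN(0,\I)$, let the design be orthonormal up to scale, and suppose autocorrelation makes half of the eigenvalues of $\C$ equal to $3$ while the rest equal $1$. Standard ridge with any fixed penalty has the form $a\hat\beta$, and its regret is $(a-\frac12)^2+\frac23(a-\frac14)^2\ge\frac1{40}$.

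\section{2REG Regularization}\label{sec_2reg}

We first justify the use of the mean. Mix $\NN(0,\I)$ with a narrow normal spike of small mass, placed far from the origin. As the spike narrows, the mode of $\pi_\C(\cdot|y)$ tends to it for every $y$. The risk of the mode is thus unbounded over the priors allowed in \cite[Proposition 12]{source}, even for known $\C$. On the other hand, that proposition remains true for the mean. If $\pi$ has a bounded density $f$, Jensen's inequality gives
$$
|M_{\hat\C}(\hat\beta)-\hat\beta|^2\ \le\ \frac{\sup f\cdot\tr\hat\C}{(f*\phi_{\hat\C})(\hat\beta)},
$$
which vanishes when $\hat\C\to0$ and $\hat\beta$ tends to a point where $f$ is continuous and positive.

\inlinesection{Consistency under every prior}

The conditions on the prior can be removed by means of a deterministic inequality. The integral bound in it is a Gaussian version of a covering lemma used in kernel regression \cite{devroye}.

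\begin{prop}\label{prop_point}
For every $\pi$, $\C$ and $\kappa\ge1$ there is a function $N_\kappa\ge1$ with $\int N_\kappa\,d\pi\le(32\kappa^2)^{p/2}$ such that, for all $\beta,y\in\R^p$ and $\kappa^{-1}\C\preceq\GG\preceq\kappa\C$,
\begin{align}\label{eq_exp}
\int e^{|b-\beta|_\C^2/(8\kappa)}\,\pi_\GG(db\,|\,y)\ \le\ e^{3\kappa|y-\beta|_\C^2/2}\,N_\kappa(\beta).
\end{align}
Consequently, $|M_\GG(y)-\beta|_\C^2\le12\kappa^2|y-\beta|_\C^2+8\kappa\log N_\kappa(\beta)$.
\end{prop}

\begin{proof}
By a linear change of coordinates we may take $\C=\I$. Put $F_a(x)=\int e^{-a|b-x|^2}\pi(db)$ and $N_\kappa=F_{1/(8\kappa)}/F_\kappa$. We have
$$
\frac{|b-\beta|^2}{4\kappa}-\frac{|y-\beta|^2}{2\kappa}\ \le\ \frac12|y-b|_\GG^2\ \le\ \kappa|b-\beta|^2+\kappa|y-\beta|^2.
$$
Using the left inequality in the numerator of the posterior and the right one in its denominator gives (\ref{eq_exp}). The last assertion follows by Jensen's inequality.

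For every $x$ we have $F_\kappa(\beta)\ge e^{-2\kappa|x-\beta|^2}F_{2\kappa}(x)$, and therefore
$$
\int\frac{e^{-4\kappa|x-\beta|^2}}{F_\kappa(\beta)}\,\pi(d\beta)\ \le\ 1.
$$
The function $e^{-|\cdot|^2/(8\kappa)}$ is $(32\kappa^2)^{p/2}$ times the convolution of $e^{-4\kappa|\cdot|^2}$ with a normal probability density. Hence $\int e^{-|b-\beta|^2/(8\kappa)}F_\kappa(\beta)^{-1}\pi(d\beta)\le(32\kappa^2)^{p/2}$ for every $b$. Integrate this against $\pi(db)$.
\end{proof}

\begin{cor}\label{cor_cons}
Let $\beta\sim\pi$, and let $(\hat\beta,\hat\C)$ have any joint distribution with $\beta$. If $\kappa^{-1}\C\preceq\hat\C\preceq\kappa\C$ with probability at least $1-\alpha$, then for every $t>0$, with probability at least $1-\alpha-e^{-t}$,
$$
|M_{\hat\C}(\hat\beta)-\beta|_\C^2\ \le\ 12\kappa^2|\hat\beta-\beta|_\C^2+4\kappa p\log(32\kappa^2)+8\kappa t.
$$
\end{cor}

\begin{proof}
Apply Markov's inequality to $N_\kappa(\beta)$.
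\end{proof}

For example, suppose $|\hat\beta-\beta|=O_P(\sqrt{p/n})$ and the eigenvalues of $n\hat\C$ stay away from zero and infinity in probability. Then 2REG has the same rate, under the joint law of parameter and data. The dimension may grow, and the prior may be discrete or singular and may change with $n$.

\inlinesection{Efficiency under every prior}

For a normal $\hat\beta$ we can compare 2REG with the Bayes rule itself.

\begin{theorem}\label{thm_fixed}
Let $\hat\beta|\beta\sim\NN(\beta,\C)$. For every prior and every fixed $\GG$ with $\C/2\preceq\GG\preceq2\C$,
$$
\Reg\big(M_\GG(\hat\beta)\big)\ \lesssim\ p^{-1/4}\,\big\|\C^{-1/2}\GG\C^{-1/2}-\I\big\|_F.
$$
\end{theorem}

The proof is in appendix \ref{app_fixed}. By conditioning, the theorem applies to any covariance estimate in this range which is independent of $(\beta,\hat\beta)$, for instance a shrunken version of $\hat\C$ in the fold model.

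\inlinesection{Application to the time series problem}

Bounds in the normal model carry over to estimators that are only asymptotically normal, and no uniformity in the prior is lost.

\begin{prop}\label{prop_transfer}
Fix $p$, let $\pi_n$ be any priors and $\C_n$ any positive definite matrices. Let $Z\sim\NN(0,\I)$ and let $\GG$ be a random positive definite matrix, with $(Z,\GG)$ independent of $\beta\sim\pi_n$. Suppose that the bounded Lipschitz distance between the law of $(Z,\GG)$ and the conditional law, given $\beta$, of
$$
\big(\C_n^{-1/2}(\hat\beta_n-\beta),\ \C_n^{-1/2}\hat\C_n\C_n^{-1/2}\big)
$$
tends to zero in probability. Then for every $\ell<\infty$ the truncated risk
$$
r_{n,\ell}(\pi_n)\ =\ \E\min\big\{\ell,\ p^{-1}|M_{\hat\C_n}(\hat\beta_n)-\beta|_{\C_n}^2\big\}
$$
changes by $o(1)$ when $(\hat\beta_n,\hat\C_n)$ is replaced by $(\beta+\C_n^{1/2}Z,\ \C_n^{1/2}\GG\C_n^{1/2})$.
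\end{prop}

The estimator may be defined arbitrarily when $\hat\C_n$ is not positive definite.

\begin{proof}
Take $\C_n=\I$ and let $f_\beta(x,\A)=\min\{\ell,p^{-1}|M_\A(\beta+x)-\beta|^2\}$. Consider the convex set $\mathcal K=\{|x|\le\kappa,\ \kappa^{-1}\I\preceq\A\preceq\kappa\I\}$. The derivatives of $M_\A(\beta+x)$ in $(x,\A)$ are posterior covariances between $b-\beta$ and polynomials of degree at most two in $b-\beta$, whose coefficients are bounded on $\mathcal K$. By (\ref{eq_exp}), whenever $N_\kappa(\beta)\le t$, the function $f_\beta$ is Lipschitz on $\mathcal K$ with a constant depending only on $p,\kappa,t$. Extend it from $\mathcal K$ to a function with values in $[0,\ell]$ and the same Lipschitz constant. The hypothesis applies to the extensions, so the upper limit of the absolute difference between the two risks is at most
$$
\ell\,(32\kappa^2)^{p/2}/t\ +\ 2\ell\,\PP\big((Z,\GG)\notin\operatorname{int}\mathcal K\big).
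$$
Let $t\to\infty$ and then $\kappa\to\infty$.
\end{proof}

Suppose the law of the sequence $(x_i,\varepsilon_i)$ does not depend on $\beta$, so that the OLS error is pivotal, as in \cite{source}. Then (\ref{eq_clt}) implies the hypothesis for all sequences of priors, both for a consistent covariance estimator, with $\GG=\I$, and for (\ref{eq_fold}) with $m\ge p$. With lagged responses as covariates the law does depend on $\beta$, and the hypothesis has to be checked for the priors at hand.

\section{Covariance Estimation}\label{sec_cov}

In the fold model the relative Frobenius error of $\hat\C$ is of order $p/\sqrt m$, so theorem \ref{thm_fixed} leads to a regret of order at most $(p^{3/2}/m)^{1/2}$. Our main result removes the square root and shows that nothing more can be gained.

\begin{theorem}\label{thm_main}
The following hold in the fold model.
\begin{enumerate}
\item If $m\ge10p$, then for every prior and every $\C$,
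$$
\Reg\big(M_{\hat\C}(\hat\beta)\big)\ \lesssim\ \min\{1,\ p^{3/2}/m\}.
$$
\item For all $p,m\ge1$ there is a prior, with a positive, continuous and bounded density, such that every estimator $\delta(\hat\beta,g)$ has
$$
\sup_\C\ \Reg(\delta)\ \gtrsim\ \min\{1,\ p^{3/2}/m\}.
$$
\end{enumerate}
\end{theorem}

The two parts are proved in appendices \ref{app_upper} and \ref{app_lower}. For $m<10p$ the lower bound is matched by $\hat\beta$ itself, whose regret is at most one. Thus regret can vanish uniformly over priors if and only if $m/p^{3/2}\to\infty$. The estimator in the second part may depend on the prior and use all the folds, so no regularization of $\hat\C$ improves the worst-case order.

The exponent has an informal explanation. Not knowing $\C$ lowers the log-likelihood of the true parameter by about $p^2/m$. That log-likelihood fluctuates by about $\sqrt p$ in any case, and the regret is the ratio of the two.

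\begin{cor}
Assume (\ref{eq_clt}), and that the law of the sequence $(x_i,\varepsilon_i)$ does not depend on $\beta$. Fix $p$ and $m\ge10p$, and apply 2REG to OLS with the covariance estimate (\ref{eq_fold}). Then for every $\ell<\infty$,
$$
\limsup_{n\to\infty}\ \sup_\pi\ \big\{r_{n,\ell}(\pi)-r^*(\pi,\C_n)\big\}\ \lesssim\ \min\{1,\ p^{3/2}/m\}.
$$
\end{cor}

\begin{proof}
Apply proposition \ref{prop_transfer} along priors which approach the supremum, and then theorem \ref{thm_main}.
\end{proof}

The corollary takes $n\to\infty$ first. It makes no claim on how fast $p$ may grow with $n$ for non-normal data.

\inlinesection{Wishart estimates}

We record the standard facts that we need. Let $\S$ have the Wishart distribution $\WW_p(m,\I)$, with $m\ge p+2$.
\begin{enumerate}
\item[(W1)] With probability at least $1-2e^{-t^2/2}$, the square roots of all eigenvalues of $\S$ are within $\sqrt p+t$ of $\sqrt m$ \cite{davidson}.
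\item[(W2)] If $\mathbf U$ is a $p\times j$ matrix with orthonormal columns, then $(\mathbf U^T\S^{-1}\mathbf U)^{-1}\sim\WW_j(m-p+j,\I)$. In particular $\E\S^{-1}=\I/(m-p-1)$ \cite{muirhead}.
\item[(W3)] $\det\S$ is distributed as a product of independent $\chi^2_j$ variables, $j=m-p+1,..,m$ \cite{muirhead}.
\end{enumerate}

\begin{lemma}\label{lem_wishart}
In the fold model with $\C=\I$, let $\K=\hat\C^{-1}$ and $G=\{\I/2\preceq\hat\C\preceq2\I\}$. If $m\ge10p$, then $\E(\tr\K/p)^4\lesssim1$, and the conditional risk $p^{-1}\E[|M_{\hat\C}(\hat\beta)-\beta|^2\,|\,\hat\C]$ has second moment at most $c$. If $m\ge100p$, then $\PP(G^c)\le2e^{-m/100}$ and $\E[\one_G\|\K-\I\|_F^8]\lesssim(p^2/m)^4$.
\end{lemma}

\begin{proof}
By convexity and (W2), $\E(\tr\K/p)^4\le\E(m/\chi^2_{m-p+1})^4\lesssim1$. By (W1), $\E\|\hat\C\|^4\lesssim1$. Proposition \ref{prop_point}, with $\kappa=1$ and with $\hat\C$ in place of $\C$, bounds the conditional risk by $c\|\hat\C\|(1+\tr\K/p)$, and we apply the Cauchy--Schwarz inequality. The last two claims follow from (W1), since $\|\K-\I\|_F\le2\sqrt p\,\|\hat\C-\I\|$ on $G$.
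\end{proof}

\inlinesection{Required accuracy of the covariance}

The scale $p^{1/4}$ in theorem \ref{thm_fixed} is sharp.

\begin{cor}
For every $0<\epsilon<1$ and all large enough $p$, there are $\pi$ and $\I/2\preceq\GG\preceq2\I$ with $\|\GG-\I\|_F\le\epsilon p^{1/4}$ such that $\Reg(M_\GG(\hat\beta))\gtrsim\epsilon^2$ at $\C=\I$.
\end{cor}

\begin{proof}
Take $m=\lceil25p^{3/2}/\epsilon^2\rceil$. By theorem \ref{thm_main} and a change of coordinates, some prior has $\Reg(M_{\hat\C}(\hat\beta))\gtrsim\epsilon^2$ at $\C=\I$. By (W1), $\|\hat\C-\I\|\le5\sqrt{p/m}\le\epsilon p^{-1/4}$ outside an event of probability $2e^{-p/2}$. That event contributes $o(1)$ to the regret by lemma \ref{lem_wishart}, so some realization of $\hat\C$ outside it serves as $\GG$.
\end{proof}

For log-concave priors, such as the normal and Laplace priors, fewer folds suffice. This is a short consequence of a known inequality, which we include for comparison.

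\begin{prop}
If $\pi$ has a log-concave density and $m\ge10p$, then $\Reg(M_{\hat\C}(\hat\beta))\lesssim p/m$.
\end{prop}

\begin{proof}
Take $\C=\I$. By lemma \ref{lem_wishart} it is enough to treat $m\ge100p$ and the event $G$. If a probability measure $\mu$ has density $e^{-\psi}$ with $\psi(b)-|b|_\GG^2/2$ convex, then the transportation inequality \cite{bobkov} gives $|\int b\,d\nu-\int b\,d\mu|_\GG^2\le2\KL(\nu\|\mu)$ for every probability measure $\nu$. Apply this to $\mu=\pi_{\hat\C}(\cdot|\hat\beta)$ and $\nu=\pi_\I(\cdot|\hat\beta)$. By (\ref{eq_kl}) below, the conditional regret on $G$ is at most $c\|\K-\I\|_F^2/p$, and lemma \ref{lem_wishart} completes the proof.
\end{proof}

\appendix

\section{Regret for a Fixed Covariance}\label{app_fixed}

This appendix proves theorem \ref{thm_fixed}. We bound the risk by the correlation between the error and the noise, and show that a slight contraction of the noise compensates for the wrong covariance.

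Take $\C=\I$ and write $\hat\beta=\beta+Z$. Let $\K=\GG^{-1}$, $\DD=\K-\I$ and $h=\|\DD\|_F$, so that $h\le2\|\GG-\I\|_F$ and $h\le\sqrt p$. We may assume $h>0$. For a point $b$ put
$$
v=b-\beta\quad;\quad z=\hat\beta-b=Z-v\quad;\quad T=Z^T\K v.
$$
For $1/2\le r\le1$, let $\av{\cdot}_{\K,r}$ denote integration in $b$ against
\begin{align}\label{eq_tilt}
\mu_{\K,r}(db)\ =\ \pi_{\K^{-1}}(db\,|\,\beta+rZ)\ \propto\ e^{-z^T\K z/2-(1-r)T}\,\pi(db).
\end{align}
We omit $r$ when it equals one. The true posterior is $\mu_\I$, and $T$ retains its definition with $\K$ inside $\av{\cdot}_\I$. Let $\V_\K$ be the covariance matrix of $\mu_\K$ and let $\V=\E\V_\I$. Then $0\preceq\V\preceq\I$ and $\tr\V=p\,r^*(\pi,\I)$. Define
$$
U(\K)=\E\av{|z|^2}_\K-p\quad;\quad\tau(r)=\E\av{T}_{\K,r}.
$$

We use three facts repeatedly. First, a draw from a true posterior has the same joint law with the data as the parameter does (the Nishimori identity \cite{nishimori}). In particular $z\sim\NN(0,\I)$ under $\E\av{\cdot}_\I$. Second, for a fixed matrix $\A$, the $L^j$ norm of $Z^T\A Z-\tr\A$ is at most $c_j\|\A\|_F$. Third, (\ref{eq_exp}) with $\kappa=2$ and Jensen's inequality give $\E\av{e^{|v|^2/192}}_{\K,r}\le\E[e^{|Z|^2/4}N_2(\beta)^{1/12}]\le e^p$, so that
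\begin{align}\label{eq_mom}
\E\av{|v|^{2j}}_{\K,r}\ \le\ c_j\,p^j\qquad(j\ge1).
\end{align}

\begin{lemma}\label{lem_risk}
For $0\le s\le1/2$,
$$
\E|M_\GG(\hat\beta)-\beta|^2\ \le\ U(\K)+\tau(1-s)+c\,s\,p^{3/2}.
$$
\end{lemma}

\begin{proof}
The error is $\av v_\K$, and its Jacobian in $Z$ is $\V_\K\K$. Gaussian integration by parts, which (\ref{eq_mom}) justifies, gives for any fixed $\A$
\begin{align}\label{eq_stein}
\E\,Z^T\A\av v_\K\ =\ \E\tr(\A\V_\K\K).
\end{align}
We have $|\av v_\K|^2=\av{|v|^2}_\K-\tr\V_\K$ and $|v|^2=|z|^2-|Z|^2+2Z^Tv$. Since $2\K-\I\preceq\K^2$,
$$
\E|\av v_\K|^2\ =\ U(\K)+\E\tr\big((2\K-\I)\V_\K\big)\ \le\ U(\K)+\E\tr(\K^2\V_\K)\ =\ U(\K)+\tau(1).
$$
Next, $r\tau(r)=\E F(\beta,rZ)$ with $F(\beta,x)=x^T\K(M_\GG(\beta+x)-\beta)$. Differentiating the density of $rZ$ gives
$$
\frac d{dr}\big(r\tau(r)\big)\ =\ \frac1r\,\E\big[F(\beta,rZ)(|Z|^2-p)\big].
$$
By (\ref{eq_mom}), $F(\beta,rZ)$ has $L^2$ norm at most $cp$. Hence $|\tau(r)|\lesssim p$ and $|\tau'(r)|\lesssim p^{3/2}$ on $[1/2,1]$.
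\end{proof}

For positive definite $\A$ let $\Phi(\A)=\E\log\av{e^{-z^T(\A-\I)z/2}}_\I$. As $z$ is standard normal under $\E\av\cdot_\I$, two applications of Jensen's inequality give
\begin{align}\label{eq_phi}
-\tfrac12\tr(\A-\I)\ \le\ \Phi(\A)\ \le\ -\tfrac12\log\det\A.
\end{align}
In particular,
\begin{align}\label{eq_kl}
\E\KL(\mu_\I\|\mu_\K)\ =\ \tfrac12\tr\DD+\Phi(\K)\ \le\ \tfrac12(\tr\DD-\log\det\K)\ \lesssim\ h^2.
\end{align}

\begin{lemma}\label{lem_U}
We have $U(\K)\le c\sqrt p\,h$. Moreover, there is a matrix $\B$ depending only on $\pi$, with $\|\B\|_F\le\sqrt p$, such that $U(\K)\le\tr(\B\DD)+c\sqrt p\,h^2$.
\end{lemma}

\begin{proof}
For $0<s\le1/4$, Jensen's inequality gives
$$
\Phi(\K-s\I)-\Phi(\K)\ =\ \E\log\av{e^{s|z|^2/2}}_\K\ \ge\ \tfrac s2\big(U(\K)+p\big).
$$
By (\ref{eq_phi}), $sU(\K)\le\tr(\DD-s\I)-\log\det(\I+\DD-s\I)\lesssim h^2+s^2p$. The choice $s=h/(4\sqrt p)$ proves the first claim.

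Put $J=|z|^2-p$ and $L=-(z^T\DD z-\tr\DD)/2$, so that $\mu_{\I+t\DD}\propto e^{tL}\mu_\I$. The function $t\mapsto U(\I+t\DD)$ vanishes at zero. Its derivative there is the expected covariance of $J$ and $L$ under $\mu_\I$. This is linear in $\DD$ and at most $\sqrt{2p}\cdot h/\sqrt2$ in absolute value, so it equals $\tr(\B\DD)$ for some $\B$ with $\|\B\|_F\le\sqrt p$. If $h>1/10$, the second claim now follows from the first.

Let $h\le1/10$ and $0\le t\le1$. Then $\E\av{e^{\pm4tL}}_\I=e^{\pm2t\tr\DD}\det(\I\pm4t\DD)^{-1/2}\lesssim1$. For $f\ge0$, the Jensen and H\"older inequalities therefore give
$$
\E\av f_{\I+t\DD}\ \le\ \E\big[\av{fe^{tL}}_\I\av{e^{-tL}}_\I\big]\ \lesssim\ \big(\E\av{f^2}_\I\big)^{1/2}.
$$
Thus $\E\av{|J|^3}_{\I+t\DD}\lesssim p^{3/2}$ and $\E\av{|L|^3}_{\I+t\DD}\lesssim h^3$. The second derivative of $\av J_{\I+t\DD}$ in $t$ is the joint central moment of $J,L,L$ under $\mu_{\I+t\DD}$. By H\"older's inequality its expected absolute value is at most $c\sqrt p\,h^2$, and Taylor's formula finishes the proof.
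\end{proof}

\begin{proof}[Proof of theorem \ref{thm_fixed}]
The variational inequality for relative entropy gives
$$
-s\av T_\I\ \le\ \KL(\mu_\I\|\mu_\K)+\log\av{e^{-sT}}_\K.
$$
By (\ref{eq_tilt}), the last term equals $-\log\av{e^{sT}}_{\K,1-s}$, which is at most $-s\av T_{\K,1-s}$. Identity (\ref{eq_stein}) for the true posterior gives $\E\av T_\I=\tr(\K\V)\le\tr\V+\sqrt p\,h$. Together with (\ref{eq_kl}), this yields
$$
\tau(1-s)\ \le\ \tr\V+\sqrt p\,h+ch^2/s.
$$
By lemmas \ref{lem_risk} and \ref{lem_U}, $p\Reg(M_\GG(\hat\beta))\lesssim\sqrt p\,h+h^2/s+sp^{3/2}$. Take $s=h/(2p^{3/4})$, which is at most $1/2$.
\end{proof}

\section{Regret for the Sample Covariance}\label{app_upper}

This appendix proves the first part of theorem \ref{thm_main}. We keep the notation of appendix \ref{app_fixed}, now with $\K=\hat\C^{-1}$ random and independent of $(\beta,Z)$. By lemma \ref{lem_wishart} the regret is bounded, so we may assume $m\ge Ap^{3/2}$ for a large absolute constant $A$. In particular $p^2/m\le\sqrt p$. Put
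$$
s=p/m\quad;\quad r=1-s\quad;\quad k=m-p-1.
$$
For a random variable $X$, write $\|X\|_j=(\E[\one_G|X|^j])^{1/j}$.

\inlinesection{Reduction}

By (W2), $\E\DD=(p+1)\I/k$. By lemma \ref{lem_wishart}, $\E[\one_{G^c}\|\DD\|_F]\le\E[\one_{G^c}(\tr\K+p)]\lesssim p/m$. Hence $\|\E[\one_G\DD]\|_F\lesssim p^{3/2}/m$, and lemma \ref{lem_U} gives $\E[\one_GU(\K)]\le cp^{5/2}/m$. The event $G^c$ contributes at most $c/m$ to the normalized risk. In view of lemma \ref{lem_risk}, it remains to prove
\begin{align}\label{eq_goal}
\E\big[\one_G\av T_{\K,r}\big]\ \le\ \tr\V+c\,p^{5/2}/m.
\end{align}

\inlinesection{A better informed posterior}

We compare $\mu_{\K,r}$ with the posterior of an observer whose scatter matrix includes the actual noise. Let $\S'=m\hat\C+ZZ^T$ and $\K'=m(\S')^{-1}\preceq\K$, and put
$$
u=Z^T\K Z/m\quad;\quad Q=z^T\K'z\quad;\quad\rho=z^T\K'Z.
$$
The joint density of $(Z,\S')$ is proportional to $e^{-\tr\S'/2}\det(\S'-ZZ^T)^{k/2}$ on the set $\S'\succ ZZ^T$. The conditional law of $\beta$ given $(\hat\beta,\S')$ is therefore
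$$
\mu'(db)\ \propto\ (1-Q/m)_+^{k/2}\,\pi(db)\ \propto\ w\,e^{-Q/2}\,\pi(db),
$$
where $w=((1-x)_+e^x)^{k/2}$ and $x=(Q-p-1)/k$. From $(1-x^2)_+\le(1-x)_+e^x\le1$ we get
\begin{align}\label{eq_w}
0\ \le\ 1-w\ \le\ (Q-p-1)^2/(2k).
\end{align}
The Sherman--Morrison formula gives $\K Z=(1+u)\K'Z$, as well as
\begin{align}\label{eq_sm}
z^T\K z=Q+(1+u)\rho^2/m\quad;\quad T=mu-(1+u)\rho.
\end{align}
Substituting into (\ref{eq_tilt}), with $1-r=p/m$,
$$
\mu_{\K,r}(db)\ \propto\ \exp\Big\{-\frac Q2-\frac{1+u}{2m}(\rho-p)^2\Big\}\,\pi(db).
$$
Let $w'=\exp\{-(1+u)(\rho-p)_+^2/(2m)\}\in[0,1]$. The density of $w'\mu'$ with respect to $w\mu_{\K,r}$ is proportional to $\exp\{(1+u)(p-\rho)_+^2/(2m)\}$, which by (\ref{eq_sm}) is a nondecreasing function of $T$. After normalization, the first measure thus gives $T$ at least as large a mean as the second.

Given $(\beta,Z,\K)$, draw $b\sim\mu_{\K,r}$ and $b'\sim\mu'$ independently. We have just shown that $w(b)w'(b')(T(b)-T(b'))$ has nonpositive conditional mean. Also $\|T(b)\|_2\lesssim p$ by (\ref{eq_mom}). As $\mu'$ is a true posterior, $(z(b'),\S')$ has the law of $(Z,\S')$, which gives $\|T(b')\|_2\lesssim p$. Using $1-ww'\le(1-w)+(1-w')$ and the Cauchy--Schwarz inequality,
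\begin{align}\label{eq_compare}
\E[\one_GT(b)]\ \le\ \E[\one_GT(b')]+cp\,\|1-w'(b')\|_2+cp\,\|1-w(b)\|_2.
\end{align}
We bound the three terms in turn.

\inlinesection{The first two terms}

The variable $Q(b')$ has the law of $Z^T\K'Z$, and $Z^T\K'Z\le mu$. By (W2), $u$ is a ratio of independent $\chi_p^2$ and $\chi^2_{m-p+1}$ variables, so
\begin{align}\label{eq_u}
\big(\E|mu-p|^8\big)^{1/8}\ \lesssim\ \sqrt p+p/\sqrt m+p^2/m\ \lesssim\ \sqrt p.
\end{align}
Write $T(b')=(1+u)T'$, where $T'=Z^T\K'(Z-z(b'))$. Since $|T'|\le\frac32Z^T\K'Z+\frac12Q(b')$, we have $\E(T')^2\lesssim p^2$. Together with $\E u^2\lesssim(p/m)^2$ and the bound on $\PP(G^c)$, this gives $\E[\one_GT(b')]\le\E T'+cp^2/m$.

Let $a=\E[Z|\hat\beta]$ and $a'=\E[Z|\hat\beta,\S']$. As $\K'$ is a function of $\S'$,
$$
\E T'\ =\ \E(Z-a')^T\K'(Z-a')\ \le\ \E(Z-a)^T\K'(Z-a)\ \le\ \E(Z-a)^T\K(Z-a).
$$
By independence the last expression equals $(m/k)\tr\V$. The first term in (\ref{eq_compare}) is thus at most $\tr\V+cp^2/m$.

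For the second term, $\rho(b')\le(Q(b')+Z^T\K'Z)/2$. Hence (\ref{eq_u}) gives $\|(\rho(b')-p)_+\|_8\lesssim\sqrt p$, and
$$
\|1-w'(b')\|_2\ \le\ \frac{\|1+u\|_4\,\|(\rho(b')-p)_+\|_8^2}{2m}\ \lesssim\ \frac pm.
$$

\inlinesection{The third term}

Let $z_r=\beta+rZ-b=z(b)-sZ$ and $X=z_r^T\K z_r-p$. By (\ref{eq_sm}) and (\ref{eq_mom}),
$$
\|Q(b)-p-X\|_4\ \lesssim\ sp+p^2/m\ \lesssim\ \sqrt p.
$$
Condition on $\K$, on the event $G$, and let $\Lambda=\phi_{r^2\I}(rZ)/\phi_{\hat\C}(rZ)$. After reweighting the probability by $\Lambda^{-1}$, the noise $rZ$ is $\NN(0,\hat\C)$ and $b$ is a draw from the true posterior. Under this law $z_r\sim\NN(0,\hat\C)$ and $X+p\sim\chi_p^2$. Therefore, for $0<\theta\le1/4$,
$$
\E\big[\Lambda^{-1}e^{\theta|X|}\,\big|\,\K\big]\ \le\ 2e^{2\theta^2p}.
$$
By Markov's inequality, $\theta|X|-\log\Lambda-2\theta^2p$ exceeds $t$ with conditional probability at most $2e^{-t}$. It follows that
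$$
\theta\|X\|_4\ \le\ \|\log\Lambda\|_4+2\theta^2p+c.
$$
Now $2\log\Lambda=Z^T(r^2\K-\I)Z-\log\det(r^2\K)$, and $\|r^2\K-\I\|_F\le h+2s\sqrt p\le h+2$. Given $\K$, the mean of $\log\Lambda$ lies between $0$ and $c(h+2)^2$, and its centered $L^4$ norm is at most $c(h+2)$. By lemma \ref{lem_wishart}, $\|\log\Lambda\|_4\lesssim1+p^2/m\lesssim\sqrt p$.

Taking $\theta=p^{-1/4}/4$ gives $\|X\|_4\lesssim p^{3/4}$. By (\ref{eq_w}), $\|1-w(b)\|_2\lesssim p^{3/2}/m$. Substituting the three bounds into (\ref{eq_compare}) proves (\ref{eq_goal}).\qed

\section{Lower Bound}\label{app_lower}

This appendix proves the second part of theorem \ref{thm_main}. An estimator may ignore some of the $g_i$, so by increasing $m$ we may assume $m\ge100p^{3/2}$. We must show that the regret is at least $cp^{3/2}/m$.

\inlinesection{Bounded dimension}

Take $\pi=\NN(0,\I)$, $\C_0=\I$ and $\C_1=(1+m^{-1/2})\I$, and let $P_0,P_1$ be the corresponding laws of $(\hat\beta,g)$. We have $|M_{\C_0}(y)-M_{\C_1}(y)|\ge|y|/(6\sqrt m)$. For any estimator, the sum of the two regrets is therefore at least $c(pm)^{-1}\int|\hat\beta|^2\min(dP_0,dP_1)$.

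The relative entropy between the two laws of $g$ is at most $cp$. The inequality $\int\min(dP,dP')\ge\frac12e^{-\KL(P\|P')}$ \cite[Lemma 2.6]{tsybakov} bounds their overlap from below by a positive function of $p$. Both densities of $\hat\beta$ are at least $(2/3)^{p/2}\phi_{2\I}$, and $\hat\beta$ is independent of $g$. The larger regret is thus at least $c_p/m$ with $c_p>0$. This proves the claim for $p$ below any absolute constant.

From now on $p$ is large, and limits are as $p\to\infty$, uniformly in $m\ge100p^{3/2}$. Put $\sigma^2=p^2/m\le\sqrt p$.

\inlinesection{A random covariance}

Draw $\C^{-1}\sim\WW_p(m,\I)/m$, independently of $\beta$. Lemma \ref{lem_wishart}, with $\C$ in the role of $\K$, gives $\E\|\C\|\lesssim1$. For every $\pi$ and $\delta$,
$$
p\,\E\|\C\|\cdot\sup_\C\Reg(\delta)\ \ge\ \E|\delta-M_\C(\hat\beta)|^2\ \ge\ D(\pi),
$$
where $D(\pi)=\E\big|\E[\xi|\hat\beta,g,\C]-\E[\xi|\hat\beta,g]\big|^2$. It suffices to find a prior with $D(\pi)\gtrsim\sqrt p\,\sigma^2$.

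Let $\nu=2m$ and $\PS=m\I+\sum_ig_ig_i^T$. By conjugacy, $\C^{-1}|g\sim\WW_p(\nu,\PS^{-1})$, so $\W=\PS^{1/2}\C^{-1}\PS^{1/2}$ is $\WW_p(\nu,\I)$ and independent of $g$. The conditional density of $\xi$ given $g$ is
$$
q(z)\ =\ \E[\phi_\C(z)|g]\ =\ q(0)\,(1+z^T\PS^{-1}z)^{-(\nu+1)/2}.
$$
The functions $\phi_\C(z)$, $z\phi_\C(z)$, $q(z)$ and $zq(z)$ are bounded and continuous. If we add $\sqrt t$ times an independent standard normal vector to $\beta$, both conditional means in $D$ therefore converge almost surely to their original values as $t\to0$. By Fatou's lemma, $\liminf_{t\to0}D(\pi*\NN(0,t\I))\ge D(\pi)$. So the requirement on the density can be met by smoothing, and we may look for a discrete prior.

\inlinesection{A random prior}

Let $\lambda=e^{-p/2}\E\phi_\C(0)$. Draw $\beta$ uniformly from $[-L,L]^p$, add to it an independent Poisson process of intensity $\lambda$ on this cube, and let $\pi$ be uniform on the resulting finite set. Given the set, $\beta\sim\pi$ by exchangeability. The residuals $\hat\beta-b$ of its points are $z_0=\xi$ and the points $z_1,z_2,..$ of a Poisson process on $\hat\beta-[-L,L]^p$. The two conditional means in $D(\pi)$ are $\sum_jw_jz_j$ and $\sum_j\bar w_jz_j$, with probability weights $w_j\propto\phi_\C(z_j)$ and $\bar w_j\propto q(z_j)$.

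Couple these constructions over $L$ by keeping $\beta/L$ fixed, and by restricting a single Poisson process on $\R^p$ which is independent of everything else. As $L\to\infty$ the window eventually contains every ball. All the sums converge almost surely, since $\phi_\C$ and $q$ have finite first moments. By Fatou's lemma,
\begin{align}\label{eq_poisson}
\sup_\pi D(\pi)\ \ge\ \E\Big|\sum_{j\ge0}(w_j-\bar w_j)z_j\Big|^2\ \ge\ \E\big[(w_0-\bar w_0)^2|\xi|^2\big],
\end{align}
where the process is now on all of $\R^p$. The second inequality holds because replacing $\xi$ by $-\xi$ preserves the joint law and all the weights. Here
$$
w_0=\frac{\phi_\C(\xi)}{\phi_\C(\xi)+\Sigma}\quad;\quad\bar w_0=\frac{q(\xi)}{q(\xi)+\bar\Sigma},
$$
with $\Sigma=\sum_{j\ge1}\phi_\C(z_j)$ and $\bar\Sigma=\sum_{j\ge1}q(z_j)$.

\inlinesection{The two likelihoods}

Write $\xi=\sqrt R\,\PS^{1/2}\W^{-1/2}\theta$. Here $R\sim\chi_p^2$ and the uniform unit vector $\theta$ are independent of each other, of $(\C,g)$ and of the Poisson process. By (W2), $\chi=1/(\theta^T\W^{-1}\theta)$ has the $\chi^2_{\nu-p+1}$ distribution. Direct substitution gives
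\begin{align}\label{eq_iota}
\log\frac{\phi_\C(\xi)}\lambda=\eta_0+\frac{p-R}2\quad;\quad\iota:=\log\frac{\phi_\C(\xi)}{q(\xi)}=\eta-\frac R2+F_R(\chi),
\end{align}
where
$$
F_R(\chi)=\frac{\nu+1}2\log\Big(1+\frac R\chi\Big)\quad;\quad e^{\eta_0}=\frac{(\det\C)^{-1/2}}{\E(\det\C)^{-1/2}}\quad;\quad e^\eta=\frac{(\det\W)^{1/2}}{\E(\det\W)^{1/2}}.
$$
The square root of a $\chi_j^2$ variable has variance at most one. By (W3), $\E e^{2\eta_0}\le\prod_{j=m-p+1}^m\frac j{j-1}=\frac m{m-p}\to1$, and likewise for $\eta$. As $e^{\eta_0}$ and $e^\eta$ have mean one, $\eta_0,\eta\to0$ in probability.

We next bound the Poisson sums. Markov's inequality gives $\PP(\Sigma>100\lambda)\le0.01$. Let $t=p^{1/4}$ and let $f$ be $\phi_\C$ or $q$. Given $(\C,g)$, the sum of $f(z_j)$ over those $j\ge1$ with $f(z_j)\le\lambda e^{-t}$ has variance at most $\lambda^2e^{-t}$ and mean $\lambda\alpha_f$, where $\alpha_f=\int f\,\one\{f\le\lambda e^{-t}\}$. By (\ref{eq_iota}),
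\begin{align*}
\alpha_{\phi_\C}\ &=\ \PP(R\ge p+2t+2\eta_0\,|\,\C),\\
\alpha_q\ &\ge\ \PP(R\ge p+6t)-\PP(\eta_0>t\,|\,g)-\PP(\iota<-t\,|\,g).
\end{align*}
The last probability is at most $e^{-t}$, because $\E[e^{-\iota}|g]=1$. Since $t=o(\sqrt p)$, both $\alpha_{\phi_\C}$ and $\alpha_q$ are at least $1/2-o_P(1)$. Using Chebyshev's inequality, we conclude that the event
$$
\mathcal E\ =\ \big\{\,|\eta_0|,|\eta|\le1,\ \ \|\C^{-1}\|\le2,\ \ \lambda/4\le\Sigma\le100\lambda,\ \ \bar\Sigma\ge\lambda/4\,\big\}
$$
has probability at least $0.98$ for large $p$. The variable $R$ is independent of $(\one_{\mathcal E},\chi)$, and its density is at least $c/\sqrt p$ on $[p-\sqrt p,p]$. For such $R$ we have $|\xi|^2\ge R/2\ge p/4$ on $\mathcal E$. We now distinguish two cases, separated by a large absolute constant $\sigma_0$.

\inlinesection{The case $\sigma\ge\sigma_0$}

Consider the event that $\mathcal E$ holds, $\sigma^2/20\le p-R\le\sigma^2/10$ and $\chi\le\nu+1-p+5\sqrt\nu$. The last condition has probability at least $0.9$ by Chebyshev's inequality, so the event has probability at least $c\sigma^2/\sqrt p$. On it,
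$$
x\ :=\ \frac R{R+\chi}\ \ge\ \frac R{\nu+1}\Big(1-\frac5{\sqrt\nu}\Big).
$$
As $\log(1+R/\chi)=-\log(1-x)\ge x+x^2/2$, we get
$$
\iota\ \ge\ -1-\frac{5R}{2\sqrt\nu}+\frac{R^2}{4(\nu+1)}\Big(1-\frac5{\sqrt\nu}\Big)^2\ \ge\ -1-2\sigma+\frac{\sigma^2}9\ \ge\ \frac{\sigma^2}{10}
$$
for large $p$ and $\sigma_0$. By (\ref{eq_iota}), $\phi_\C(\xi)\ge\lambda e^{\sigma^2/40-1}$ and $q(\xi)\le\lambda e^{1-\sigma^2/20}$. For large $\sigma_0$ this forces $w_0\ge3/4$ and $\bar w_0\le1/4$. The right-hand side of (\ref{eq_poisson}) is thus at least $c\sqrt p\,\sigma^2$.

\inlinesection{The case $\sigma<\sigma_0$}

Condition on a value $R\in[p-1,p]$. On $\mathcal E$, the quantity $\logit w_0=\log(\phi_\C(\xi)/\Sigma)$ is bounded in absolute value by an absolute constant. Moreover,
$$
\logit w_0-\logit\bar w_0\ =\ F_R(\chi)-t_*,
$$
where $t_*=R/2-\eta+\log(\Sigma/\bar\Sigma)$ does not involve $\theta$.

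Complete $\theta$ to a uniformly random orthonormal pair $(\theta,\theta')$, independent of the rest, and define $\chi'$ from $\theta'$ in the same way as $\chi$. By (W2), there is $\A\sim\WW_2(\nu-p+2,\I)$ such that
$$
(\chi,\chi')\ =\ \Big(1-\frac{\A_{12}^2}{\A_{11}\A_{22}}\Big)\,(\A_{11},\A_{22}).
$$
Hence $(\chi-\chi')/(2\sqrt\nu)$ is asymptotically standard normal. For large $p$, with probability at least $0.6$, we have $|\chi-\chi'|\ge\sqrt\nu$ and $\chi,\chi'\le2\nu$. On $(0,2\nu]$ we have $|F_R'|\ge p/(24\nu)$, so in that event $|F_R(\chi)-F_R(\chi')|\ge\sigma/34$.

The pairs $(\chi,t_*)$ and $(\chi',t_*)$ have the same law, and therefore $|F_R(\chi)-t_*|\ge\sigma/68$ with probability at least $0.3$. Intersecting with $\mathcal E$, we find that $|w_0-\bar w_0|\gtrsim\min\{\sigma,1\}\gtrsim\sigma$ with conditional probability at least $0.28$. Since $\PP(p-1\le R\le p)\gtrsim1/\sqrt p$, the right-hand side of (\ref{eq_poisson}) is again at least $c\sqrt p\,\sigma^2$. This completes the proof.\qed

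\end{document}
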